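# The Exact Oracle Complexity of Learning DNF Formulas with Subset and Superset Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Köbler and Lindner showed that DNF formulas are properly learnable in polynomial time from subset and superset queries with an oracle in $\Sigma_3^P$. We determine the required oracle exactly: an NP-hard oracle $A$ suffices if and only if $\Sigma_2^P\subseteq \mathrm P^A$. In particular, there is no polynomial-time learner without an oracle, however large its hypotheses, unless the polynomial hierarchy collapses. The lower bound rests on a nearly maximal hardness gap: it is $\Sigma_2^P$-hard to tell whether a formula of size $\ell$ has a DNF of size $\ell$ or needs $2^{\ell^{1-\varepsilon}}$ terms. The upper bound extends, given membership queries, to all classes closed under unions. For general classes we show that no relativizing proof can lower the $\Sigma_3^P$ bound to $\Sigma_2^P$ for deterministic learners, even if three queries identify every concept.

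*Key words:* query learning, learning DNF formulas, subset and superset queries, polynomial-time hierarchy

## 1 Introduction

A concept class may be learnable from few queries even though these queries are hard to compute. In Angluin's model [1], this difficulty can be measured by the oracle that a polynomial-time learner needs. For membership and equivalence queries, a series of papers [2, 3, 4] established that an oracle in $\Sigma_2^P$ suffices whenever polynomially many queries do. Köbler and Lindner [5] extended this to arbitrary protocols and obtained the bound $\Sigma_3^P$ for subset and superset queries. Their lower bounds concern other protocols and a specially constructed class.

Their main application is the class of DNF formulas. Bshouty et al. [2] learn this class in randomized polynomial time with an NP oracle, using hypotheses of depth three, and observe that subset and superset queries can take the place of the oracle. Balcázar, Castro and Guijarro [6] show that polynomially many such queries suffice even with DNF hypotheses. It remained open whether DNF hypotheses and polynomial time can be had together, and if not, how much of the $\Sigma_3^P$ oracle is needed.

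We answer both questions. If $\mathrm{NP}\subseteq\mathrm P^A$, then DNF formulas are properly learnable in polynomial time from subset and superset queries with oracle $A$ exactly when $\Sigma_2^P\subseteq \mathrm P^A$. The assumption on $A$ accounts for the NP-hard work done by the teacher. The lower bound persists if membership and equivalence queries are added. It also persists if the learner may output an arbitrary circuit, so that finding the queries is already hard.

Earlier hardness results do not reach this problem. Proper learning of DNF formulas is NP-hard [7], also with membership queries [8], but our teacher solves NP-hard problems. Variants of DNF minimization are $\Sigma_2^P$-hard to approximate within powers $1/4-\varepsilon$ of the input length [9, 10], later improved to $1/3-\varepsilon$ and $1/2-\varepsilon$ [11]. A learner, however, may enlarge the target by any polynomial. We let the input be the disjunction of a DNF and a 2-CNF and obtain a gap of $\ell$ versus $2^{\ell^{1-\varepsilon}}$. The exponent is essentially optimal, since $2^\ell$ terms always suffice.

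Finally we return to arbitrary classes. Relative to an oracle, we construct a class that is learnable from three subset and superset queries but not in deterministic polynomial time with an oracle in $\Sigma_2^P$. Hence the level $\Sigma_3^P$ in the general theorem of [5] is the best that relativizing methods can give.

## 2 Preliminaries

We use the model of [5]. The cardinality of a set $A$ is $\|A\|$, and logarithms are binary. For each $n$, a *representation* $C$ assigns a concept $\kappa_n(u)\subseteq\{0,1\}^n$ to every binary name $u$. We write $C\in\mathrm P$ if $x\in\kappa_n(u)$ is decidable in polynomial time. Names, formulas and circuits are identified with the sets they accept and with the characteristic functions of these sets. The *size* of a formula is its number of literal occurrences.

Let $f$ be the target. A membership query $x$ returns $f(x)$. An equivalence, subset or superset query with hypothesis $h$ returns an element of $h\triangle f$, $h\setminus f$ or $f\setminus h$, respectively, or "Yes" if there is none. With hypotheses from $C$, these protocols are denoted by $\mathrm{Mem}(C)$, $\mathrm{Eq}(C)$, $\mathrm{Sub}(C)$ and $\mathrm{Sup}(C)$, and $\oplus$ combines them.

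**Definition 1** *$C$ is* polynomial-time learnable *under a protocol with oracle $A$ if an algorithm with oracle $A$, given $s$ and $n$, outputs a $C$-name of the target in time polynomial in $s$ and $n$. This must hold for every target with a name of length at most $s$ and for every choice of legal answers.*

Learners are deterministic unless stated otherwise. We need four known results.

**Theorem 2** ([4]) *Boolean circuits are polynomial-time learnable from equivalence queries with an oracle in $\Sigma_2^P$.*

**Lemma 3** (cf. [5, Lemma 20]) *For every $\Phi\in\sharp\mathrm P$ there is a set $B\in\Sigma_2^P$ such that for all $z$ and all integers $d\ge0$, $j\ge1$,*
$$\Phi(z)\le d\ \Longrightarrow\ \langle z,d,0^j\rangle\in B\ \Longrightarrow\ \Phi(z)\le(1+1/j)d .$$

**Theorem 4** (Guruswami, Umans and Vadhan [12]) *Fix $\alpha>0$. For all large $N$ and $2\le K\le N$ there are an even $D\le(\log N)^{O(1)}$, an $M\le D^2K^{1+\alpha}$, and sets $\Gamma(v)\subseteq[M]$, $v\in[N]$, of at most $D$ elements each, such that*
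$$\Big\|\bigcup_{v\in V}\Gamma(v)\Big\|\ge \tfrac34D\|V\|\qquad\text{whenever }\|V\|\le K .$$
*The sets $\Gamma(v)$ are computable in time polynomial in $\log N$.*

**Lemma 5** (Paturi, Pudlák and Zane [13]) *A CNF of width $p$ in $N$ variables has at most $2^{N-j/p}$ satisfying assignments with $j$ or more falsifying Hamming neighbors.*

## 3 Polynomial-Time Learning with an Oracle in $\Sigma_2^P$

Call $C$ *closed under unions* if a name for the union of any list of concepts, including the empty list, can be computed from their names in polynomial time.

**Theorem 6** *Let $C\in\mathrm P$ be closed under unions. Then $C$ is polynomial-time learnable under $\mathrm{Mem}(C)\oplus\mathrm{Sub}(C)\oplus\mathrm{Sup}(C)$ with an oracle in $\Sigma_2^P$.*

A membership query is a subset query for a single point, and a point is a term. This improves Corollary 16 of [5] by one level.

**Corollary 7** *DNF is polynomial-time learnable under $\mathrm{Sub}(\mathrm{DNF})\oplus\mathrm{Sup}(\mathrm{DNF})$ with an oracle in $\Sigma_2^P$.*

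The third level arises in [5] from counting the names that are consistent with "Yes" answers, which is a coNP condition. We only count names that are consistent with finitely many examples.

### 3.1 Test Points

Put $\gamma=1/(2n+2)$.

**Lemma 8** *Given $0^s$, a bit $b$ and a circuit for a nonempty set $R\subseteq\{0,1\}^n$, one can compute in polynomial time with an oracle in $\Sigma_2^P$ a set $\mathrm{Net}(R,b)\subseteq R$ with the following property. Every name of length at most $s$ that has value $b$ on all of $\mathrm{Net}(R,b)$ has value $b$ on all but at most $\gamma\|R\|$ points of $R$.*

**PROOF.** Let $e(u)=\|\{x\in R\mid u(x)\neq b\}\|$ and $k=s+2$. A name of length at most $s$ *survives* $N\subseteq R$ if it has value $b$ on $N$. Define
$$\Phi(N)=\sum_{u\text{ survives }N}e(u)^k .$$
This is a $\sharp\mathrm P$ function of $N$ and the input, as it counts tuples $(u,x_1,\dots,x_k)$.

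Start with $N=\emptyset$. In each step add a point $x\in R$ that minimizes $\Phi(N\cup\{x\})$ up to a factor $1+\gamma/8$. To find it, take $B$ from Lemma 3 with $j=8/\gamma$ and consider the $\Sigma_2^P$ question whether $\langle N\cup\{x\},d,0^j\rangle\in B$ for some $x\in R$. Binary search yields a $d$ with a positive answer such that $d=0$ or the answer for $d-1$ is negative. This $d$ is at most the minimum, and prefix search yields $x$.

Suppose that some $u$ with $e(u)>\gamma\|R\|$ survives $t=16k/\gamma^2$ steps. Then $\Phi>(\gamma\|R\|)^k$ throughout. The names with $e(u)\le\gamma\|R\|/2$ contribute at most $2^{s+1}(\gamma\|R\|/2)^k<\Phi/2$. A random $x\in R$ eliminates each of the other survivors with probability at least $\gamma/2$. So the best point multiplies $\Phi$ by at most $1-\gamma/4$, and the chosen point by at most $1-\gamma/8$. At the end,
$$\Phi\le(1-\gamma/8)^t\,2^k\|R\|^k\le \exp(-2k/\gamma)\,2^k\|R\|^k\le(\gamma\|R\|)^k,$$
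a contradiction. □

### 3.2 The Algorithm

```
Probe(R, b):
    N ← Net(R, b); ask a membership query for each x in N
    if f(x) ≠ b for some x in N, end Test with counterexample x
    return N

Cover(condition):
    h ← ∅
    while g \ h ≠ ∅ do
        N ← Probe(g \ h, 1)
        find a name u, |u| ≤ s, that contains N and meets the condition
        h ← h ∪ u
    return h

Test(g):
    U ← {0,1}^n
    while U \ g ≠ ∅ do
        N0 ← Probe(U \ g, 0)
        h ← Cover("u ∩ N0 = ∅")
        ask the superset query h; if a counterexample is given, return it
        U ← U ∩ h
    h ← Cover("u ⊆ g")
    ask the subset query h and return the answer
```

Fig. 1. Answering an equivalence query for a circuit $g$

**PROOF of Theorem 6.** We show that Test (Figure 1) answers an equivalence query for any circuit $g$.

Every call of Probe concerns a set on which $g$ has value $b$, so any counterexample it reports is legal. If the target meets the condition passed to Cover, then the name $u$ always exists, since the target is a candidate. By Lemma 8, each iteration of Cover at least halves $g\setminus h$. Hence Cover returns a union $h\supseteq g$ of at most $n+1$ concepts.

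The loop of Test maintains $f\cup g\subseteq U$. After the probe, $f$ avoids $N_0$, so Cover succeeds. Each concept in the resulting $h$ avoids $N_0$ and thus contains at most a $\gamma$-fraction of $U\setminus g$. Consequently $h$ contains at most half of $U\setminus g$. A counterexample to the superset query lies in $f\setminus g$, and "Yes" at least halves $U\setminus g$.

After at most $n+1$ rounds we have $U=g$ and therefore $f\subseteq g$. So the last call of Cover succeeds too and returns $h=g$. As $f\subseteq g$, the answer to the subset query is a legal answer to the equivalence query.

The loop conditions and the search under $u\cap N_0=\emptyset$ need an NP oracle. The search under $u\subseteq g$ needs a $\Sigma_2^P$ oracle. Since $C\in\mathrm P$, the target has a circuit of size polynomial in $s$ and $n$. We run the learner of Theorem 2, answer its queries by Test, and obtain a circuit for $f$. A final prefix search with the $\Sigma_2^P$ oracle finds a shortest equivalent $C$-name. □

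## 4 Non-learnability with Weaker Oracles

**Theorem 9** *Let $\mathrm{NP}\subseteq\mathrm P^A$. Suppose that a polynomial-time algorithm with oracle $A$ learns DNF from membership, equivalence, subset and superset queries. Its hypotheses and output may be arbitrary circuits, subject to one of the following restrictions.*

*(a) The output is a DNF.*

*(b) The hypotheses of all subset and equivalence queries are DNFs.*

*Then $\Sigma_2^P\subseteq\mathrm P^A$. If the algorithm is randomized and succeeds with probability at least $2/3$, then $\Sigma_2^P\subseteq\mathrm{RP}^A$.*

For $A=\mathrm{SAT}$, either conclusion collapses the polynomial hierarchy. Some restriction is necessary, by the algorithm of [2]. Together with Corollary 7 we obtain our main result.

**Theorem 10** *Let $\mathrm{NP}\subseteq\mathrm P^A$. Then DNF is polynomial-time learnable under $\mathrm{Sub}(\mathrm{DNF})\oplus\mathrm{Sup}(\mathrm{DNF})$ with oracle $A$ if and only if $\Sigma_2^P\subseteq\mathrm P^A$.*

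We derive Theorem 9 from the following gap theorem.

**Theorem 11** *Let $0<\varepsilon<1$ and $\mathcal L\in\Sigma_2^P$. From any string $\xi$ one can compute in polynomial time a formula $F$ of size $\ell\ge|\xi|$, the disjunction of a 6-DNF and a 2-CNF, with the following properties.*

*(1) If $\xi\in\mathcal L$, then $F$ has an equivalent DNF of size at most $\ell$.*

*(2) If $\xi\notin\mathcal L$, then every DNF equivalent to $F$ has at least $2^{\ell^{1-\varepsilon}}$ terms.*

The formula will accept all sparse inputs, and it will reject another input only if that input carries a valid certificate. A witness for $\xi$ yields a few terms that cover the sparse inputs and exclude all certificates. If there is no witness, a certificate can be assembled around the variables fixed by any term that covers many sparse inputs.

Several ingredients have precedents. Accepting all malformed inputs is a device of [14, 8]. Witnesses are encoded by neighborhoods in expanding graphs in [9, 10]. Parity substitution, and moving a computation away from inspected variables, are familiar from private circuits [15] and proof complexity (see, e.g., [16]). Routing through random intermediate points is due to Valiant and Brebner [17].

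### 4.1 The Formula

Compute from $\xi$ a circuit $\Theta(a,y)$ with $a,y\in\{0,1\}^m$ and at most $m$ gates such that
$$\xi\in\mathcal L\iff\exists a\,\forall y\ \Theta(a,y)=1.$$
By padding, $m\ge|\xi|$ and $m$ exceeds any given constant. Let $\alpha=\varepsilon/6$, $\rho=\lceil d\log m\rceil$ and $r=2^\rho$, where the constant $d\ge1$ is fixed below. We may assume $\rho\le m$. We write *poly* for bounds $m^{O(1)}$ whose exponent may depend on $\varepsilon$ but not on $d$.

A *node* is a binary string of length at most $\rho+1+m$, and the *root* is the empty string. A node is *short* if its length is at most $\rho$. It is *full* if it has the form $ja$ with $|j|=\rho+1$ and $|a|=m$. Apply Theorem 4 to the set of nodes with $K=2r(m+1)$, and put $q=2+\lfloor M/r\rfloor$. Then $D\le\mathit{poly}$ and $q\le r^\alpha\mathit{poly}$.

A *cell* is a vertex of the hypercube $\{0,1\}^\rho$. The elements of $[rq]\supseteq[M]$ are called *positions*. We split them into $r$ *columns* of $q$ positions, one column for each cell. Each position $i$ has a variable $x_i$. Let $\psi$ be the 2-CNF of size $rq(q-1)$ saying that no column contains two ones. Put
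$$B=q+1+16(m+1)(D+1),\qquad L=\lceil\log(4rB)\rceil,\qquad R=6LB(\rho+1).$$

A *token* is a node or a position. Each cell has a *table* with room for $R(2\rho+1)$ entries $(S,t,y)$, where $S$ is a token, $0\le t\le2\rho$ and $y\in\{0,1\}^m$. A table is encoded by slots of fixed length. A slot that encodes no entry, such as the all-zero slot, is empty. A cell *holds* $S$ if its table has an entry with token $S$.

**Definition 12** *A cell $c$ is* correct *if the following conditions hold.*

*(C1) If its column contains two ones, then $c$ holds the root.*

*(C2) For each entry $(S,t,y)$ of $c$ with $t>0$, the cell $c$ or one of its neighbors has an entry $(S,t-1,y)$.*

*(C3) For each entry $(i,0,y)$ of $c$ with a position $i$, this position lies in the column of $c$ and $x_i=1$.*

*(C4) For each entry $(v,0,y)$ of $c$ with a node $v$, at least one of the following holds:*

- *(i) $v$ is not full, and $c$ holds $v0$ and $v1$;*
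- *(ii) $v$ is not short, and $c$ holds more than $D/2$ positions of $\Gamma(v)$;*
- *(iii) $v=ja$ is full, and $\Theta(a,y)=0$.*

A table has $q\cdot\mathit{poly}$ bits. By comparing entries pairwise, correctness of $c$ is decided by a circuit of fan-in two and size $q^2\mathit{poly}$. This circuit reads only the column of $c$ and the tables of $c$ and its neighbors.

Let $w$ consist of one variable for each table bit and each gate of these circuits. Each such variable *belongs* to the corresponding cell. Let $G_0(x,w)$ be the usual 3-CNF saying that all gates are evaluated properly and all circuits accept. Replace each $w_i$ by the parity of two new variables $w_i',w_i''$ and expand the clauses. This gives a 6-CNF $G(x,w',w'')\equiv G_0(x,w'\oplus w'')$. Define
$$F=\neg G\vee\psi,\qquad k=\left\lfloor\frac{r}{16(\rho+1)^2q^2}\right\rfloor ,$$
where $\neg G$ is written as a DNF.

We have $r\le\ell\le rq^2\mathit{poly}\le r^{1+2\alpha}\mathit{poly}$ and $k+1\ge r^{1-2\alpha}/\mathit{poly}$. Fix $d$ so large that $\ell\le r^{1+3\alpha}$ and $k\ge r^{1-3\alpha}$. Then $k\ge\ell^{1-\varepsilon}$, so Theorem 11 follows from the next two lemmas.

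### 4.2 The DNF Size of the Formula

**Lemma 13** *If $\xi\in\mathcal L$, then $F$ has an equivalent DNF of size at most $\ell$.*

**PROOF.** Fix $a$ with $\Theta(a,y)=1$ for all $y$. There are exactly $K$ nodes $v=j\pi$ such that $|j|=\rho+1$ and $\pi$ is a prefix of $a$. By expansion and Hall's theorem, they have pairwise disjoint sets $\Gamma'(v)\subseteq\Gamma(v)$ of $D/2$ positions each. Let $T_j$ be the term saying that $x_i=0$ for all $i\in\bigcup_\pi\Gamma'(j\pi)$. These $2r$ terms have disjoint sets of variables. Their total size is thus at most $rq$, which is at most the size of $\psi$. We claim that
$$F\equiv\neg G\vee\bigvee_jT_j .$$

If $\psi$ holds, then $x$ has at most $r$ ones, so some $T_j$ holds. It remains to show that $G\wedge\neg\psi$ falsifies every $T_j$.

Under $G\wedge\neg\psi$ all cells are correct, and some cell holds the root. By (C2), every token that is held somewhere has an entry with $t=0$ somewhere. In particular, (C3) gives $x_i=1$ for every held position $i$.

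Let $v$ be the longest prefix of $ja$ that is held, and apply (C4) to an entry $(v,0,y)$. Case (i) contradicts the maximality of $v$, and case (iii) contradicts the choice of $a$. So $v$ is not short, and more than $D/2$ positions of $\Gamma(v)$ carry a one. One of them lies in $\Gamma'(v)$, and it falsifies $T_j$. □

**Lemma 14** *If $\xi\notin\mathcal L$, then every DNF equivalent to $F$ has at least $2^k$ terms.*

**PROOF.** Define a distribution $\mu$ on assignments as follows. In each column, independently, set one uniformly chosen variable to one and all others to zero. Let $w(x)$ consist of empty tables and the resulting gate values. Choose $w'$ uniformly and put $w''=w'\oplus w(x)$.

The support of $\mu$ satisfies $\psi$ and hence $F$. It therefore suffices to show that a term $T$ with $\mu(T)>2^{-k}$ accepts an assignment that falsifies $F$.

*Step 1: the cells to avoid.* Given $x$, the pairs $(w_i',w_i'')$ are independent, and each literal on such a pair holds with probability $1/2$. So $T$ mentions fewer than $k$ pairs. A literal on a column holds with probability at most $1-1/q$, so $T$ mentions fewer than $kq$ columns. Call a cell *touched* if $T$ mentions its column or a pair belonging to it. Let $E$ consist of the touched cells and their neighbors. Then $\|E\|\le2kq(\rho+1)$.

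For cells $c$ and $z$, let $P(c,z)$ be the walk from $c$ to $z$ whose $t$-th cell is $z_1\cdots z_tc_{t+1}\cdots c_\rho$, for $0\le t\le\rho$. For fixed $t$, a given cell $e$ is the $t$-th cell for exactly $r$ of the $r^2$ pairs $(c,z)$. Hence, for uniform $z$,
$$\sum_c\Pr_z[e\in P(c,z)]\le\rho+1. \tag{$*$}$$

Call $c$ *blocked* if $P(c,z)$ meets $E$ with probability greater than $1/4$, and *free* otherwise. All cells in $E$ are blocked. By $(*)$, at most $4(\rho+1)\|E\|\le r/(2q)$ cells are blocked. Thus at least $r/2$ cells are free, and the set $Z$ of positions in blocked columns has at most $r/2$ elements.

*Step 2: a small tree.* Call a node $v$ *weak* if $\|\Gamma(v)\setminus Z\|\le D/2$. There are fewer than $K$ weak nodes, since $K$ of them would have at most $r/2+KD/2<3KD/4$ neighbors.

Grow a tree from the root by giving both children to every node that is not full and is short or weak. The tree has fewer than $2r+K\le2K$ inner nodes, and so at most $4K$ nodes. Each leaf is full, or else is neither short nor weak.

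From now on we use only the tokens that are nodes of this tree or positions outside $Z$. For a full leaf $S=ja$ choose $y_S$ with $\Theta(a,y_S)=0$, which exists because $\xi\notin\mathcal L$. For all other tokens let $y_S=0^m$.

Give every token a free cell as its *home*. The home of a position is the cell of its column. The nodes are distributed so that each free cell receives at most $4K/(r/2)=16(m+1)$ of them. We say that

- every free cell *needs* the root,
- the home of an inner node needs its two children, and
- the home of a leaf $v$ that is not full needs all positions in $\Gamma(v)\setminus Z$.

The *terminals* of a token are its home and the cells that need it. All terminals are free, and each cell is a terminal of at most $B$ tokens.

*Step 3: routing.* For each token choose $L$ cells, its *hubs*, uniformly and independently. Let $S$ have home $o$, and let $c$ be a terminal of $S$. Both cells are free, so with probability at least $1/2$ a given hub $z$ *serves* $(S,c)$, meaning that $P(o,z)$ and $P(c,z)$ both avoid $E$. The probability that some pair $(S,c)$ is served by no hub of $S$ is at most $rB2^{-L}\le1/4$.

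For a cell $e$, let $X_e$ count the tokens $S$ such that $e\in P(c,z)$ for some terminal $c$ and some hub $z$ of $S$. This is a sum of independent indicator variables. By $(*)$ its mean is at most $LB(\rho+1)=R/6$. The Chernoff bound gives $\Pr[X_e\ge R]\le2^{-R}\le1/(4r)$. We can therefore fix the hubs so that every pair is served and $X_e<R$ for all $e$.

For each pair $(S,c)$ take a serving hub $z$. Follow $P(o,z)$ and then $P(c,z)$ backwards. This gives cells $o=e_0,\dots,e_{2\rho}=c$, where consecutive cells are equal or adjacent. Enter $(S,t,y_S)$ into the table of $e_t$, omitting duplicates. No table receives more than $R(2\rho+1)$ entries, and the tables in $E$ remain empty.

*Step 4: the falsifying assignment.* Take $(x,w',w'')$ in the support of $\mu$ that satisfies $T$. Let $x^*$ agree with $x$ on $Z$ and be one elsewhere. Let $w^*$ consist of the tables from Step 3 and the gate values determined by them and $x^*$.

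Every cell holds the tokens it needs, and entries with $t=0$ occur only at homes. Condition (C1) holds because only free columns contain two ones. Condition (C2) holds along the walks, and (C3) holds by the choice of $x^*$. In (C4), inner nodes satisfy (i), leaves that are not full satisfy (ii), and full leaves satisfy (iii). Thus $(x^*,w',w'\oplus w^*)$ satisfies $G$. It violates $\psi$ in every free column, so it falsifies $F$.

For a touched cell, the column is unchanged, and its own table and those of its neighbors are still empty. Hence $w^*$ and $w(x)$ agree on all variables belonging to it. No variable of $T$ has changed, so the new assignment satisfies $T$. □

### 4.3 From the Gap to Learning

As in [18, 5], we decide a language by acting as the teacher.

**PROOF of Theorem 9.** Let $\mathcal L\in\Sigma_2^P$. On input $\xi$, compute $F$ by Theorem 11 with $\varepsilon=1/2$, and let $n\le\ell$ be its number of variables. A point $z$ can be removed from a DNF by multiplying out with the clause $x\neq z$. So there is an $s$, polynomial in $\ell$, such that for $\xi\in\mathcal L$ the concepts $F$ and $F\setminus\{z\}$, for all $z$, have DNF names of length at most $s$.

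Run the learner on $(s,n)$, stopping it if it exceeds its time bound. Answer according to $F$, using $A$ to find least counterexamples. Perform $2n+2$ independent runs. Let $H$ be the disjunction of

- all DNF hypotheses and DNF outputs that imply $F$, and
- the terms describing those points of $F$ that occurred as membership queries or counterexamples.

Accept if and only if $H\equiv F$. All of this takes polynomial time with oracle $A$.

If $\xi\notin\mathcal L$ and $\xi$ is long enough, then $H$ has too few terms, and we reject. Now let $\xi\in\mathcal L$ and $z\in F$. We claim that each run puts $z$ into $H$ with probability at least $1/3$. In case (a) this follows from the correctness of the output.

In case (b), consider the target $F'=F\setminus\{z\}$ and a teacher who gives our answer whenever it is legal for $F'$, and some legal answer otherwise. Run the learner with the same coins against both teachers. With probability at least $1/3$ both runs succeed. Their outputs then differ, so one of our answers was illegal for $F'$. Such an answer is the reply to the membership query $z$, or the counterexample $z$, or a "Yes" to a subset or equivalence query whose hypothesis contains $z$. In the last case the hypothesis is a DNF that implies $F$. In all three cases $z\in H$.

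Hence $H\not\equiv F$ with probability at most $2^n(2/3)^{2n+2}\le1/2$. For a deterministic learner this probability is zero. □

In a slightly more liberal model, the characterization needs no oracle at all.

**Corollary 15** *Suppose that hypotheses may contain additional variables on which the target does not depend. Then DNF is properly learnable in polynomial time from subset and superset queries, without an oracle, if and only if the polynomial hierarchy equals $\mathrm P^{\mathrm{NP}}$.*

**PROOF.** The proof of case (a) still applies once the additional variables in the output are set to zero. For the converse we obtain an NP oracle from the teacher, following [2]. The superset query $\emptyset$ either identifies the target as empty or returns a point $z\in f$. For a DNF $\theta$ in additional variables, the superset query $\theta\vee(x\ne z)$ is then answered "Yes" exactly when $\theta$ is a tautology. If $\Sigma_2^P\subseteq\mathrm P^{\mathrm{NP}}$, this suffices to run the learner of Corollary 7. □

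## 5 Non-learnability with an Oracle in $\Sigma_2^P$

The results of [5] relativize. So for every oracle $X$, a class in $\mathrm P^X$ that is learnable from polynomially many subset and superset queries is polynomial-time learnable with an oracle in $\Sigma_3^{P,X}$. We show that this level cannot be lowered.

**Theorem 16** *There are an oracle $X$ and a representation $C\in\mathrm P^X$ with the following properties.*

*(1) With unbounded computation, $C$ is learnable under $\mathrm{Sub}(C)\oplus\mathrm{Sup}(C)$ from three queries of linear length.*

*(2) $C$ is not polynomial-time learnable under $\mathrm{Mem}(C)\oplus\mathrm{Eq}(C)\oplus\mathrm{Sub}(C)\oplus\mathrm{Sup}(C)$ with any oracle in $\Sigma_2^{P,X}$.*

### 5.1 The Concept Class

For $\lambda\ge1$ let $I=\{0,1\}^\lambda$ and $N=2^\lambda$. *Level* $\lambda$ of $X$ is a set of *triples* $(r,u,y)\in I\times(I\cup\{\bot\})\times I$, and $r$ is called the *row* of the triple. A row $r$ is *clean* if $X$ contains no triple $(r,\bot,y)$. It is a *key* if it is clean and $X$ contains a triple $(r,u,y)$ for every $u\in I$. Every level of our oracle will have a key.

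The points of the domain are the triples, a marker $\langle r\rangle$ for each row $r$, and a marker $[u]$ for each $u\in I$. We encode them by strings of length $n=3\lambda+3$. Let $g$ consist of all markers $\langle r\rangle$ and all triples whose middle component is not $\bot$. The concepts are $\emptyset$ and, for $r,u\in I$,
$$h_r=\{\langle r\rangle\}\cup\{\text{triples of $X$ in row }r\},\qquad c_u=\big(g\cup\{[u]\}\big)\setminus\big(I\times\{u\}\times I\big).$$
They have names of length $\lambda+2$. All other names, and all names for other $n$, denote $\emptyset$. Clearly $C\in\mathrm P^X$.

To prove (1), first ask the superset query $\emptyset$. The answers "Yes" and $[u]$ identify the target. Any other answer is a marker $\langle r\rangle$ or a triple in some row $r$, and the target is then $h_r$ or some $c_u$. The superset query $h_r$ tells which. In the second case ask the subset query $h_{r^*}$ for a key $r^*$. There is a counterexample, and every counterexample has the form $(r^*,u,y)$, which reveals $u$.

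### 5.2 Hiding the Key

Let $S(X)$ be the standard complete set for $\Sigma_2^{P,X}$. The next proof uses the description of adaptive oracle answers as a lexicographic maximum [19]. Its step (a) is in the spirit of Santha's oracle construction [20].

**Lemma 17** *Let $\mathcal M$ be a deterministic polynomial-time machine with oracle $S(X)$. There is a polynomial $p=p(\lambda)$ such that the following holds for all large $\lambda$ and every setting of the other levels. There are a set $J$ of at least $N/8$ rows, a set $Q$ of at most $p$ triples, and settings $X_r$ of level $\lambda$, for $r\in J$, such that*

*(1) $\mathcal M(0^\lambda)$ receives the same oracle answers under all $X_r$,*

*(2) $r$ is a key of $X_r$, and*

*(3) all triples of $X_r$ in clean rows other than $r$ belong to $Q$.*

**PROOF.** We may assume that the number of queries depends only on $\lambda$. A sequence $\tau$ of answer bits determines the queries. A setting of level $\lambda$ *supports* $\tau$ if every query that $\tau$ answers positively lies in $S(X)$. The true answer sequence is the lexicographically largest supported one.

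Fix $\tau$ and existential witnesses for all its positive answers. That these witnesses are valid is a $\mathrm{coNP}^X$ condition. It is expressed by a CNF of polynomial width whose variables are the triples, with one clause for each possible rejecting computation. Let $\mathcal F$ be the family of these CNFs, over all $\tau$ and all witnesses. Choose $p$ so that $\|\mathcal F\|\le2^p$ and all widths are at most $p$.

Choose $y(r,u)\in I$ for all $r\in I$ and $u\in I\cup\{\bot\}$, and choose bits $\sigma_r$, all uniformly and independently. Put
$$W_r=\{(r,u,y(r,u))\mid u\in I\cup\{\bot\}\},\qquad W=\bigcup_rW_r,\qquad Y=\bigcup_{\sigma_r=1}W_r .$$
Let $W_r^-$ be $W_r$ without its $\bot$-triple. Call $r$ *open* if $\sigma_r=0$. With probability tending to one, at least $N/3$ rows are open and the following hold for all $F\in\mathcal F$.

(a) If some set between $Y$ and $W$ satisfies $F$, then $Y\cup Q$ satisfies $F$ for some $Q\subseteq W$ with $\|Q\|\le p$.

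(b) If $\|Q\|\le p$ and $Y\cup Q$ satisfies $F$, then $Y\cup Q\cup W_r$ falsifies $F$ for at most $N/16$ open rows $r$.

(c) If $\|Q\|\le p$, then there are at most $N/16$ open rows $r$ such that $Y\cup Q\cup W_r$ satisfies $F$ but $Y\cup Q\cup W_r^-$ does not.

For (a), condition on $\sigma$ and $Y$. Build a tree of sets $Q$ with root $\emptyset$. If $Y\cup Q$ falsifies $F$, take the first falsified clause, and give $Q$ a child $Q\cup\{z\}$ for each triple $z$ occurring positively in it. A satisfying superset of $Y\cup Q$ must contain one of these children. So if (a) fails, some node of depth $p$ is contained in $W$. There are at most $p^p$ such nodes. Each consists of $p$ triples outside $Y$ and lies in $W$ with probability at most $N^{-p}$. Summed over $\mathcal F$, the failure probability is at most $(2p/N)^p$.

For (b), condition on $W$ and fix $F$ and $Q$. Then $F(Y\cup Q)$ is a CNF of width at most $p$ in the $N$ variables $\sigma_r$. By Lemma 5, the failure probability is at most $2^{-N/(16p)}$.

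For (c), fix $F$ and $Q$, and condition on everything except the values $y(r,\bot)$ of the open rows. This determines $Y\cup Q\cup W_r^-$. If that set falsifies a clause, then the $\bot$-triple of row $r$ repairs the clause with probability at most $p/N$, independently for different $r$. The failure probability is at most $2^N(p/N)^{N/16}$, which is below $2^{-N}$ for large $\lambda$.

There are only $2^{\lambda^{O(1)}}$ pairs $(F,Q)$, so a union bound establishes (b) and (c).

Fix an outcome with all these properties. Let $\tau$ be the largest sequence supported by any set between $Y$ and $W$, and let $F$ be a CNF for $\tau$ satisfied by such a set. Take $Q$ from (a) and put $X_r=Y\cup Q\cup W_r^-$. Let $J$ consist of the open rows $r$ that contain no triple of $Q$ and for which $X_r$ satisfies $F$. By (b) and (c),
$$\|J\|\ge N/3-N/8-p\ge N/8 .$$

For $r\in J$, the set $X_r$ supports $\tau$. It lies between $Y$ and $W$, so it supports no larger sequence. This proves (1). Row $r$ of $X_r$ equals $W_r^-$, which proves (2). A clean row is open and so contains no triple of $Y$, which proves (3). □

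**PROOF of Theorem 16.** Only part (2) remains. Initially let every level consist of all triples without $\bot$. Enumerate the clocked polynomial-time learners with oracle $S(X)$. For a given learner, let $\mathcal M(0^\lambda)$ simulate it on $s=\lambda+2$ and $n=3\lambda+3$ with the following answers.

| query | answer |
|---|---|
| membership query $z$ | $g(z)$ |
| subset query $\emptyset$ | "Yes" |
| subset query $h_r$ | the least $(r,\bot,y)\in X$, or "Yes" if $r$ is clean |
| superset or equivalence query $\emptyset$ or $h_r$ | the least row marker outside the hypothesis |
| subset or equivalence query $c_v$ | $[v]$ |
| superset query $c_v$ | $(0^\lambda,v,0^\lambda)$ |

These answers can be computed with the oracle $S(X)$. Choose $\lambda$ so large that Lemma 17 applies and no computation from an earlier stage depends on level $\lambda$. The simulated run is the same under all $X_r$ with $r\in J$. As $J$ is exponentially large, we can choose $r\in J$ such that the run never asks the subset query $h_r$. Set level $\lambda$ to $X_r$, which has a key.

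By Lemma 17(3), the answers to subset queries $h_{r'}$ are legal for every target $c_u$ such that $u$ is not the middle component of a triple in $Q$. Every other answer is illegal for at most one $c_u$. So the whole run is legal for at least two different targets, and the learner fails on one of them. Later stages do not affect this run. □
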